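# The Exact Memory-Regret Trade-Off for Multi-Pass Streaming Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the streaming bandit problem, $K$ stochastic arms arrive in a stream. An algorithm with room for $M<K$ arms must minimize regret over $T$ trials using $B$ passes. Agarwal, Khanna and Patil showed that with small memory the regret grows as $T^{\alpha_B}$, where $\alpha_B=2^B/(2^{B+1}-1)$. He, Ye and Zhang later found the dependence on $K$ and $M$ up to logarithmic factors, for long horizons and streams whose order may change between passes.

We determine the minimax expected regret up to absolute constants, for all $2\le M<K\le T$ and $B\ge1$, in two models. If an adaptive adversary reorders each pass, the regret is $\Theta\big(\sqrt{KT}+T^{\alpha_B}((K-M)^3/K^2)^{1-\alpha_B}\big)$. If the order is fixed, memory changes the exponent of $T$. It becomes $\alpha_P$ with $P=\lfloor (BK-M)/(K-M)\rfloor$, so it descends a *staircase* whose first step is exactly at $M=K/B$.

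## 1 Introduction

When a stochastic bandit has very many arms, a learner may be able to hold only a few of them at once. In the streaming model the arms arrive one at a time. Only stored arms can be pulled, and a discarded arm is unavailable until the next pass. The basic question is how regret depends on the memory $M$ and the number of passes $B$. Throughout, let
$$\alpha_p=\frac{2^p}{2^{p+1}-1},\qquad d=K-M,\qquad D=\frac{d^3}{K^2}.$$

Agarwal, Khanna and Patil [AKP22] proved a lower bound of $\Omega(4^{-B}T^{\alpha_B})$ for $M\le K/(8B(B+1)\log_2e)$, on a stream with the same order in every pass. They also gave a two-arm algorithm with regret $O(T^{\alpha_B}\sqrt{KB\log T})$. They asked for the right dependence on $B$, and for the regret at larger memory.

The strongest subsequent result is due to He, Ye and Zhang [HYZ25], who let the order vary between passes. Their bounds are
$$\Omega\Big(T^{\alpha_B}\big(D/\log (KB)\big)^{1-\alpha_B}\Big)\quad\text{and}\quad O\Big(T^{\alpha_B}\big(D\cdot \mathrm{ilog}^{(M-1)}K\big)^{1-\alpha_B}\Big),$$
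where $\mathrm{ilog}^{(j)}$ is the $j$-fold iterated logarithm, truncated below at 1. Both bounds need $T\ge K^2$ and an upper limit on $B$, and the lower bound needs $T$ sufficiently large. Even for one pass, the optimal expected regret $O(K^{1/3}T^{2/3})$ was known only with $\Theta(\log^*K)$ stored arms. Wang [Wan23] asked whether that much memory is necessary.

We close these gaps, and we show that a fixed order behaves differently. Define
$$P=\Big\lfloor\frac{BK-M}{d}\Big\rfloor,\qquad r=Pd-(B-1)K\in\{1,\dots,d\},$$
and
$$\Phi_{\rm fix}=\sqrt{KT}+r\Big(\frac{T}{M+r}\Big)^{\alpha_P}+d\Big(\frac TK\Big)^{\alpha_{P+1}},\qquad \Phi_{\rm adv}=\sqrt{KT}+D\Big(\frac TD\Big)^{\alpha_B}.$$
Our main result (Theorems 1 and 2) is the following.

*For all $2\le M<K\le T$ and $B\ge1$, the minimax expected regret is $\Theta(\Phi_{\rm fix})$ for a fixed order and $\Theta(\Phi_{\rm adv})$ for an adversarial order. The hidden constants are absolute.*

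For $M\le K/(2B)$ both rates are $\Theta(K^{1-\alpha_B}T^{\alpha_B})$, and two stored arms suffice. The case $B=1$ answers Wang's question. At the other end, two arms and $\log_2\log_2(2T/K)+O(1)$ passes give regret $O(\sqrt{KT})$.

For larger memory the two models differ by a power of $T$. We have $P=B$ exactly when $M<K/B$. With two passes in a fixed order, the exponent of $T$ is $4/7$ for $M<K/2$, then $8/15$ for $K/2\le M<2K/3$, then $16/31$ for $2K/3\le M<3K/4$, and so on. With an adversarial order it is $4/7$ for every $M<K$.

*On a stream with a fixed order, memory can substitute for passes. Once the first pass is over, every $K-M$ further positions are worth one more pass.*

Our lower bound studies how fast an algorithm moves through the stream when all arms are identical. An arm that leaves memory early cannot stay away for long, because it might be slightly better than the rest. Working backward from the end of the stream, this forces the algorithm to be slow at a sequence of checkpoints. It is therefore slow in the first pass, which is costly if the last arm is excellent.

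Our algorithms rest on a one-pass selection routine that stores two arms. Given an estimate of the best mean with expected error $\eta$, it selects from $n$ arms with expected error $\epsilon$ and regret $O(n\eta/\epsilon^2)$. For a fixed order, we apply it to the arms leaving a sliding window.

**Related Work.** Bandits with bounded arm memory were studied in [LSPY18, MPK21], streaming pure exploration in [AW20, JHTX21, AW24], and gap-dependent single-pass regret in [YZZ25]. Li et al. [LZWL23] state a lower bound of $\Omega((TB)^{\alpha_B}K^{1-\alpha_B})$ for $M=o(K/B)$. Theorem 2 shows that the factor $B^{\alpha_B}$ cannot hold with an absolute constant.

Several of our ingredients come from earlier work.

- From [HYZ25] we take three ideas: placing a discarded arm last in the next pass, tracking the expected gap of the best stored arm, and exposing only a random subset of the arms to elimination.
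- Lemma 3.1 is a streaming counterpart of the KL-divergence bound for best arm retention in [CHZ25]. A different localized change of measure appears in [HLZH26].
- Doubly exponential deadlines come from batched bandits [PRCS16, GHRZ19]. Carrying an estimate of the best mean between passes comes from [AKP22].
- Our routine CLIMB adapts the PAC algorithm of Jin et al. [JHTX21]. The randomized acceptance threshold, the resetting counter, and the grouping of arms by gap in the analysis are theirs. We change the stopping rule and prove bounds on expected error and regret.

**Organization.** Section 2 defines the models. Section 3 proves the lower bounds, Section 4 gives the algorithms, and Section 5 concludes. Standard facts are collected in Appendix A.

## 2 Problem Setting

The arms have labels in $[K]$. Arm $i$ gives independent rewards in $[0,1]$ with unknown mean $\mu_i$. Let $\mu^*=\max_i\mu_i$. The regret is $R_T=\sum_{t\le T}(\mu^*-\mu_{a_t})$, where $a_t$ is the arm pulled in trial $t$. The parameters $2\le M<K\le T$ and $B\ge1$ are known.

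The stream has $BK$ positions, and each pass is a permutation of the arms. At any moment a randomized algorithm may pull a stored arm, discard arms, or advance to the next position and read the arm there. Only pulls use up trials. At most $M$ arms are held at once, including the one just read. We consider two models.

- **Fixed order.** Every pass uses the same arbitrary permutation.
- **Adversarial order.** Before each pass, an adversary who has seen the history chooses the permutation for that pass.

**Remark 2.1.** Our algorithms keep $O(1)$ numbers per stored arm and $O(1)$ further numbers. The latter are counters and estimates of $\mu^*$, and they may depend on rewards from arms that were later discarded. Our lower bounds hold even if the algorithm remembers the whole history and can skip positions without reading them.

**Notation.** We write $x_+=\max\{x,0\}$. We write $\mu_{\rm mem}$ for the largest mean currently in memory, or $0$ if the memory is empty. All asymptotic notation hides only absolute constants.

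## 3 Regret Lower Bounds for Every Memory Size

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for all $2\le M<K\le T$ and $B\ge1$. Every $B$-pass algorithm with memory $M$ has $\mathbb E[R_T]\ge c\,\Phi_{\rm fix}$ on some Bernoulli instance in a fixed order. It also has $\mathbb E[R_T]\ge c\,\Phi_{\rm adv}$ on some Bernoulli instance in an adversarial order.*

In the memory range of [AKP22], the fixed-order bound improves theirs by a factor of order $4^BK^{1-\alpha_B}$.

### 3.1 Proof of Theorem 1

Fix one of the two models, and an algorithm whose expected regret is at most $R$ on all Bernoulli instances in that model. The first pass will always be $1,\dots,K$. Let $\Pr_0$ and $\mathbb E_0$ refer to the *null instance*, in which all means are $1/2$.

We may assume that the algorithm runs to the end of the stream after its last trial. For real $x\ge1$, let $\tau(x)$ be the number of trials completed before position $\lceil x\rceil$ is reached, with $\tau(x)=T$ for $x>BK$. Let $A(x)$ be the set of arms outside memory just after position $\lceil x\rceil$ has been read or skipped.

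We start with two standard observations. First, raise the mean of arm $K$ to $1$. This changes nothing before position $K$, and each earlier trial now costs $1/2$. Hence
$$\mathbb E_0[\tau(K)]\le 2R.\tag{1}$$

Second, $R\ge\sqrt{KT}/128$, as in [ACFS02]. Indeed, at least $K/2$ arms are pulled at most $T/2$ times. If the mean of arm $i$ is raised by $\epsilon=\frac14\sqrt{K/T}$, then $i$ is such an arm with probability at most $2R/(\epsilon T)$. Summing Fact A.1 over $i$ gives $K/2\le 4KR/(\epsilon T)+6\epsilon^2T$, which is the claim. After replacing $R$ by $128R$, we may therefore assume
$$R^2\ge KT,\quad\text{and in particular}\quad R\ge K.\tag{2}$$

The key lemma says that few arms can be abandoned early and then left alone for long.

**Lemma 3.1.** *Fix $x\le BK$, $t\ge K$, a set $I\subseteq[K]$, and numbers $u_i\in[2t,T]$ for $i\in I$. For each $i\in I$, let $\Pr_0^i$ be the null law under some ordering rule allowed by the model, where all these rules agree through position $\lceil x\rceil$. Let $\mathcal E_i$ be the event that $\tau(x)\le t$ and arm $i$ is not pulled in trials $\tau(x)+1,\dots,\lceil u_i\rceil$. Then*
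$$\sum_{i\in I}\Pr\nolimits_0^i(\mathcal E_i)\le 9\,(R^2W^2t)^{1/3},\qquad\text{where } W=\sum_{i\in I}\frac1{u_i}.$$

We apply it along a sequence of deadlines. Given $0<n\le K$ and $0<h\le T$, set
$$t_0=h,\qquad t_k=10^{-9}\,64^{-k}\,\frac{n\,t_{k-1}^2}{R^2}.$$
By (2) and induction, $t_k\le t_{k-1}/2$. Also,
$$\Big(\frac{R^2t_k}{n\,t_{k-1}^2}\Big)^{1/3}=10^{-3}4^{-k}.\tag{3}$$

**Lemma 3.2.** *Suppose that one of the following holds.*

1. *The order is fixed, $p\ge1$ and $n$ are integers with $1\le n\le\min\{d,\ pd-(B-1)K\}$, and $h=nT/(M+n)$.*
2. *The order is adversarial and $(p,n,h)=(B,D,T)$.*

*If $t_p\ge K$, then $\Pr_0(\tau(K)\le t_p)<1/2$.*

We now finish the proof of the theorem. In either case $t_p\le4R$. This follows from (2) if $t_p<K$, and from (1) and Lemma 3.2 otherwise.

Put $w_k=nt_k/R^2$, so that $w_k=10^{-9}64^{-k}w_{k-1}^2$. Since $\sum_{k\ge1}2^{-k}=1$ and $\sum_{k\ge1}k2^{-k}=2$,
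$$\Big(\frac{4n}{R}\Big)^{2^{-p}}\ge w_p^{2^{-p}}=w_0\prod_{k=1}^p\big(10^{-9}64^{-k}\big)^{2^{-k}}\ge10^{-9}64^{-2}\,\frac{nh}{R^2}.$$
Because $2-2^{-p}=1/\alpha_p$, this rearranges to
$$R=\Omega\big(n(h/n)^{\alpha_p}\big),$$
with a constant independent of $p$. The choices $(p,n)=(P,r)$ and $(p,n)=(P+1,d)$ in case 1 give the last two terms of $\Phi_{\rm fix}$. Case 2 gives the last term of $\Phi_{\rm adv}$. The term $\sqrt{KT}$ is (2). ∎

### 3.2 Proof of Lemma 3.1

Let $S\le K$ be the sum to be bounded, and assume $S>0$. Set $\epsilon=\frac14\sqrt{S/t}\le\frac14$.

Call a trial *early* if its index is at most $t$ and it occurs before position $\lceil x\rceil$ is reached. Let $N_i$ count the early pulls of arm $i$. The ordering rules agree on this part of the stream, so $\sum_i\mathbb E_0^i[N_i]\le t$.

Obtain $Q^i$ from $\Pr_0^i$ by giving arm $i$ mean $1/2+\epsilon$ in early trials only. The event $\mathcal E_i$ is determined by the history through trial $\lceil u_i\rceil$. On $\mathcal E_i$, every pull of $i$ in that history is early. Hence $Q^i(\mathcal E_i)$ is also the probability of $\mathcal E_i$ on the instance where arm $i$ always has mean $1/2+\epsilon$.

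On that instance, $\mathcal E_i$ forces regret at least $\epsilon(u_i-t)\ge\epsilon u_i/2$. Thus $Q^i(\mathcal E_i)\le2R/(\epsilon u_i)$. Summing Fact A.1 over $i\in I$ gives
$$S\le\frac{4RW}{\epsilon}+6\epsilon^2t=16RW\sqrt{t/S}+\frac38S.$$
Therefore $S^{3/2}\le27RW\sqrt t$. ∎

### 3.3 Proof of Lemma 3.2

**Case 1: fixed order.** We place checkpoints slightly less than $d$ positions apart:
$$x_p=K,\qquad x_{k-1}=x_k+d-2^{-k}n\quad(1\le k\le p).$$
Then $x_0>K+pd-n\ge BK$.

The algorithm may randomize which arms it discards. To account for this, we follow each checkpoint by further checkpoints with later deadlines. Let $H=M+n\le K$ and $J=\lfloor\log_2(H/n)\rfloor$. For $1\le k\le p$ and $0\le j\le J$, define
$$x_{k,j}=x_k+(2^j-1)n,\qquad t_{k,j}=2^{5j/2}t_k,\qquad \mathcal F_{k,j}=\{\tau(x_{k,j})\le t_{k,j}\}.$$
Let $\mathcal F_k=\bigcup_j\mathcal F_{k,j}$ and $\mathcal F_0=\emptyset$. By the hypothesis and (2),
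$$K\le t_{k,j}\le(H/n)^3t_1\le10^{-9}HT^2/R^2\le T/2.$$
We claim that
$$\Pr\nolimits_0(\mathcal F_{k,j}\setminus\mathcal F_{k-1})\le\tfrac1{20}\,2^{-k}\,2^{-j/6}.\tag{4}$$
Since $\sum_{j\ge0}2^{-j/6}<10$, the claim gives $\Pr_0(\mathcal F_p)<1/2$. This suffices, because $\mathcal F_{p,0}=\{\tau(K)\le t_p\}$.

To prove (4), let $x=x_{k,j}$. If $x>BK$, then $\tau(x)=T$ and the event is empty. So assume $x\le BK$.

Extend the stream periodically, and let $z_i$ be the first position of arm $i$ after $\lceil x\rceil$. For a number $0<m\le\min\{d,H\}$ chosen below, put
$$I=\{i:z_i\ge x+d-m\}.$$
The number of integers strictly between $\lceil x\rceil$ and $x+d-m$ lies in $[d-m-2,\ d-m]$. Therefore
$$M+m\le|I|\le M+m+2\le3H.$$
In particular, at least $m$ arms of $I$ lie in $A(x)$. Such an arm $i$ is not pulled in trials $\tau(x)+1,\dots,\tau(z_i)$.

*The step $k=1$.* Take $m=(2^j-\frac12)n$, so that $x+d-m=x_0$. We have $2^{j-1}n\le m\le H$, and $m<d$ because $x<x_0$. The arms of $I$ never appear again.

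Apply Lemma 3.1 with $t=t_{1,j}$ and $u_i=T$, so that $W\le3H/T=3n/t_0$. On $\mathcal F_{1,j}$, at least $m$ of the events $\mathcal E_i$ occur. By (3),
$$\Pr\nolimits_0(\mathcal F_{1,j})\le\frac{9}{2^{j-1}n}\Big(\frac{9n^2R^2\,2^{5j/2}t_1}{t_0^2}\Big)^{1/3}=\frac{18\cdot9^{1/3}}{4000}\,2^{-j/6}\le\frac{2^{-j/6}}{40}.$$

*The steps $k\ge2$.* Take $m=2^{-k}n$, so that $x+d-m=x_{k-1,j}$. For $i\in I$, let $j(i)\ge j$ be the largest index with $x_{k-1,j(i)}\le z_i$. Set $u_i=t_{k-1,j(i)}\in[2t_{k,j},T]$ and $t=t_{k,j}$.

Outside $\mathcal F_{k-1}$ we have $\tau(z_i)>u_i$. So at least $m$ of the events $\mathcal E_i$ occur on $\mathcal F_{k,j}\setminus\mathcal F_{k-1}$.

For $j'<J$, at most $2^{j'}n$ arms have $j(i)=j'$. At most $3H\le6\cdot2^Jn$ arms have $j(i)=J$. Hence
$$W\le\sum_{j'\ge j}\frac{6n\,2^{-3j'/2}}{t_{k-1}}\le\frac{10n\,2^{-3j/2}}{t_{k-1}}.$$
Lemma 3.1 and (3) now give
$$\Pr\nolimits_0(\mathcal F_{k,j}\setminus\mathcal F_{k-1})\le\frac{9\cdot2^k}{n}\Big(\frac{100\,n^2R^2\,2^{-j/2}t_k}{t_{k-1}^2}\Big)^{1/3}=\frac{9\cdot100^{1/3}}{1000}\,2^{-k}2^{-j/6}.$$
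This proves (4).

**Case 2: adversarial order.** After pass $b$, let $L_b$ consist of the $d$ smallest labels in $A(bK)$. The adversary picks a uniformly random arm of $L_b$ and places it last in pass $b+1$. The other arms come in increasing order. Let $\Pr_0$ refer to this rule, and put
$$\mathcal F_k=\{\tau((B+1-k)K)\le t_k\}\quad(1\le k\le B),\qquad\mathcal F_0=\emptyset.$$

Fix $k$ and let $b=B+1-k$. We use Lemma 3.1 with $x=bK$, $t=t_k$, $I=[K]$ and $u_i=t_{k-1}$.

If $k=1$, take $\Pr_0^i=\Pr_0$. At least $d$ of the events $\mathcal E_i$ occur on $\mathcal F_1$.

If $k\ge2$, let $\Pr_0^i$ use the same rule, except that after pass $b$ it picks $i$ whenever $i\in L_b$. The picked arm is unavailable until position $(b+1)K$, so
$$\Pr\nolimits_0(\mathcal F_k\setminus\mathcal F_{k-1},\ i\text{ is picked after pass }b)=\tfrac1d\Pr\nolimits_0^i(\mathcal F_k\setminus\mathcal F_{k-1},\ i\in L_b)\le\tfrac1d\Pr\nolimits_0^i(\mathcal E_i).$$

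In both cases we sum over $i$ and use (3) with $n=d^3/K^2$:
$$\Pr\nolimits_0(\mathcal F_k\setminus\mathcal F_{k-1})\le\frac9d\Big(\frac{R^2K^2t_k}{t_{k-1}^2}\Big)^{1/3}=9\cdot10^{-3}4^{-k}.$$
Summing over $k$ gives $\Pr_0(\mathcal F_B)<1/2$. ∎

**Remark 3.3.** For $M\le K/4$ the adversary need not be adaptive. Alternate increasing and decreasing passes, and replace the checkpoint $bK$ by $y_b=bK-\lfloor K/2\rfloor+1$. Let $I$ be the first $\lfloor K/2\rfloor$ arms of pass $b$. At least $K/8$ of them lie in $A(y_b)$, and none returns before $y_{b+1}$. The last display then holds with $K/8$ in place of $d$ and $n=K/512$. Since $\tau(y_1)\le\tau(K)$, we again get $R=\Omega(K^{1-\alpha_B}T^{\alpha_B})$.

## 4 Optimal Multi-Pass Algorithms for Streaming Bandits

**Theorem 2.** *For all $2\le M<K\le T$ and $B\ge1$, there is a $B$-pass algorithm with memory $M$ and $\mathbb E[R_T]=O(\Phi_{\rm fix})$ in the fixed-order model. There is also one with $\mathbb E[R_T]=O(\Phi_{\rm adv})$ in the adversarial-order model.*

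We describe the algorithms as if trials were unlimited, and halt them after trial $T$. Halting can only lower the regret. If $u$ is an upper bound on the means of the arms involved, the *$u$-regret* of a set of pulls is the sum of $u-\mu_{a_t}$ over those pulls.

### 4.1 Algorithm

We first state the guarantees of three subroutines, which are proved in Section 4.2. The main one selects an arm from a list, helped by an estimate $\ell$ of the best mean. The estimate may err in either direction.

**Lemma 4.1.** *For $\ell\in[0,1]$ and $\eta\ge\epsilon>0$, there is a procedure $\mathrm{SCAN}(\ell,\eta,\epsilon)$ that visits a list of $n\ge1$ arms once and returns one of them, $a$, together with a value $v\in[0,1]$. It pulls only the current arm. It keeps one candidate arm and $O(1)$ numbers, and it needs no candidate if only $v$ is wanted.*

*Suppose all means in the list are at most $u\le1$, and let $\lambda=\frac12(1+|\ell-u|/\eta)$. Then:*

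- *(a) the expected $u$-regret is $O(\lambda n\eta/\epsilon^2)$;*
- *(b) $\mathbb E(v-u)_+\le\lambda\epsilon$;*
- *(c) if some arm in the list has mean $u$, then $\mathbb E(u-v)_+\le\lambda\epsilon$ and $\mathbb E[u-\mu_a]\le\lambda\epsilon$.*

We apply this lemma conditionally on the past. We will always have $\mathbb E|\ell-u|\le\eta$, and hence $\mathbb E\lambda\le1$. In the next two lemmas, $u\in[0,1]$ may depend on the past.

**Lemma 4.2.** *There are an absolute constant $C_0\ge1$ and a procedure $\mathrm{ESTIMATE}(v,\delta)$, for $v\in[0,1]$ and $\delta>0$, that pulls only stored arms and returns $\ell\in[0,1]$. If $u\ge\mu_{\rm mem}$ and $\mathbb E|\max\{v,\mu_{\rm mem}\}-u|\le\delta$, then $\mathbb E|\ell-u|\le C_0\delta$ and the expected $u$-regret is $O(M/\delta)$.*

**Lemma 4.3.** *Let a pool of $L\ge M$ distinct arms consist of the stored arms and a block of upcoming arms, and put $n=L-M+2$. For $\eta\ge\epsilon$, there is a procedure $\mathrm{REDUCE}(\ell,\eta,\epsilon)$ that reads the block and ends with $M-1$ arms of the pool in memory.*

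*If all means in the pool are at most $u$ and $\mathbb E|\ell-u|\le\eta$, its expected $u$-regret is $O(n\eta/\epsilon^2)$. If the pool also contains an arm of mean $u$, then afterwards $\mathbb E[u-\mu_{\rm mem}]\le\epsilon n/L$.*

Let $R$ be the target rate, $\Phi_{\rm adv}$ or $\Phi_{\rm fix}$, so that $R^2\ge KT$. For $0<n\le K$ and $0<h\le T$, define the accuracies
$$e_k(n,h)=2^k\,\frac nR\Big(\frac{R^2}{nh}\Big)^{2^k},\qquad k\ge0.$$
The index $k$ counts backward from the end of the stream. Direct substitution gives
$$e_0=\frac Rh\ge\frac RT,\qquad\frac{e_{k+1}}{e_k}\ge\frac{2K}n\ge2,\qquad\frac{n\,e_{k+1}}{e_k^2}=2^{1-k}R,\qquad\frac M{e_k}\le2^{-k}R,\tag{5}$$
and
$$e_p\ge1\quad\text{whenever}\quad R\ge n(h/n)^{\alpha_p}.\tag{6}$$

Both algorithms end with MOSS, a standard minimax bandit algorithm (Fact A.3).

> **Algorithm 1 (adversarial order).** Let $e_k=e_k(D,T)$. For $k=B-1,\dots,0$:
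>
> 1. Compute $\ell=\mathrm{ESTIMATE}(0,e_{k+1})$, then empty the memory.
> 2. Run $\mathrm{REDUCE}(\ell,\ C_0e_{k+1},\ Ke_k/(3d))$ on the $K$ arms of the next pass.
>
> Finally, run MOSS on the stored arms for $T$ trials.

For a fixed order, let $s=d-r$, so that $BK-M=Pd+s$. Put $n_q=s$ for odd $q$ and $n_q=r$ for even $q$. Let
$$f_k=e_k\Big(r,\frac{rT}{M+r}\Big),\qquad g_k=e_k\Big(d,\frac{dT}K\Big).$$
Define $\epsilon_q$ for $-1\le q\le2P+1$ by
$$\epsilon_{2(P-k)+1}=g_k,\qquad\epsilon_{2(P-k)}=\min\{f_k,g_{k+1}\}.$$

> **Algorithm 2 (fixed order).** Read the first $M$ arms. Each $v_q$ is $0$ unless set below. For $q=1,\dots,2P+1$, skipping any step with $n_q=0$:
>
> 1. Compute $\ell=\mathrm{ESTIMATE}(\max\{v_{q-1},v_{q-2}\},\ 4\epsilon_{q-2})$ and set $\eta=4C_0\epsilon_{q-2}$.
> 2. If $q<2P$, start $\mathrm{SCAN}(\ell,\eta,\epsilon_q)$ and repeat the following $n_q$ times: give it the oldest stored arm, discard that arm, and read the next position. Let $v_q$ be the value returned.
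> 3. If $q\ge2P$, run $\mathrm{REDUCE}(\ell,\eta,\epsilon_q)$ on the stored arms and the next $n_q$ positions.
>
> Finally, run MOSS on the stored arms for $T$ trials.

Algorithm 2 reads exactly $M+Pd+s=BK$ positions. It retains only the two latest values $v_q$.

### 4.2 Analysis of the Subroutines

SCAN is built from the following variant of the algorithm of [JHTX21].

> **$\mathrm{CLIMB}(\theta_0,\epsilon)$, for $\theta_0\le1$ and $0<\epsilon\le1$.** Start with level $\theta=\theta_0$ and counter $j=0$. Test each arm of the list as follows.
>
> 1. Increase $j$ by one and set $N_j=\lceil\sqrt j/\epsilon^2\rceil$.
> 2. Set $\beta=\theta+2\epsilon$ with probability $1/\sqrt j$, and $\beta=\theta+4\epsilon$ otherwise.
> 3. Pull the arm up to $N_j$ times. Reject it as soon as its rewards satisfy $\sum(\beta-X)\ge1/\epsilon$.
> 4. If it is never rejected, *accept* it. It becomes the candidate, $\theta$ becomes its average reward, and $j$ is reset to $0$.

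**Claim 4.4.** *Run CLIMB on $n$ arms with means at most $u$. Let $v$ be the final level, $\mathcal C$ the event that some arm is accepted, and $a$ the final candidate. Then:*

- *(a) the expected $u$-regret is at most $11n(u-\theta_0)_+/\epsilon^2+6n/\epsilon$;*
- *(b) $\mathbb E[(v-u)_+\mathbf 1_{\mathcal C}]=O(\epsilon)$;*
- *(c) if some arm has mean $u$, then $\mathbb E(u-v)_+\le5\epsilon$, $\ \mathbb E[(u-\mu_a)\mathbf 1_{\mathcal C}]=O(\epsilon)$, and $\Pr(\neg\mathcal C)\le e^{32-8(u-\theta_0)/\epsilon}$.*

*Proof.* Consider one test, of an arm with mean $\mu$, and condition on the past. Draw all $N_j$ potential rewards in advance, and let $\hat\mu$ be their average. Let $\sigma$ be the number of pulls actually made.

Acceptance implies $\hat\mu>\beta-1/(\epsilon N_j)\ge\theta+\epsilon$. So each acceptance raises the level by more than $\epsilon$. Since $\beta\le5$, Wald's identity and Fact A.2 give
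$$(\beta-\mu)\,\mathbb E[\sigma\mid\beta]\le\frac1\epsilon+5\le\frac6\epsilon,\qquad\Pr(\text{reject}\mid\beta)\le e^{-8(\mu-\beta)/\epsilon}.\tag{7}$$

*Regret.* If $\mu\le\theta+3\epsilon$, then (7) gives $\mathbb E\sigma\le N_j/\sqrt j+6/\epsilon^2\le8/\epsilon^2$. Otherwise $\Pr(\text{accept})\ge(1-e^{-8})/\sqrt j$, and so $\mathbb E\sigma\le N_j\le3j\Pr(\text{accept})/\epsilon^2$.

The counters of the accepted arms sum to at most $n$. Hence the expected total number of pulls is at most $11n/\epsilon^2$. Part (a) follows from (7) and the inequality $u-\mu\le(u-\theta_0)_++(\beta-\mu)$.

*Underestimates.* Let $\theta'$ be the level after the test. Separating acceptance from rejection and using (7),
$$\mathbb E(\mu-\theta')_+\le\mathbb E|\hat\mu-\mu|+4\epsilon+\sup_{y\ge0}ye^{-8y/\epsilon}\le5\epsilon.\tag{8}$$
Levels never decrease, so this proves the first bound in (c). On $\neg\mathcal C$, an arm of mean $u$ is rejected at level $\theta_0$. So the third bound in (c) follows from (7).

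*Overestimates.* Let $\Delta_i=u-\mu_i$, and define
$$Z=\sum_i\big(\hat\mu_i-\mu_i-\epsilon-\Delta_i/2\big)_+.$$
Say that arm $i$ has *class* $m=\lfloor\Delta_i/\epsilon\rfloor$. If it is tested with counter $j$, Hoeffding's inequality bounds the conditional expectation of its term by
$$\int_{\epsilon(1+m/2)}^\infty e^{-2N_jy^2}\,dy\le\epsilon\,e^{-2\sqrt j}\,e^{-2m}.$$

A *run* is a maximal sequence of tests made at the same level. The counters within a run are distinct, and $\sum_{j\ge1}e^{-2\sqrt j}\le1/2$. Therefore $\mathbb EZ\le\epsilon\sum_me^{-2m}\rho_m$, where $\rho_m$ is the expected number of runs that contain an arm of class $m$.

To bound $\rho_m$, let $\theta'$ be the level after the first arm of class $m$ is tested. We count three kinds of runs.

- One run contains that arm.
- At most $1+(u-\theta')_+/\epsilon$ later runs have level below $u$. By (8), this has expectation at most $m+7$.
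- A run at level at least $u$ ends in an acceptance only if $\hat\mu_i>\mu_i+\epsilon$ for one of its arms. This has conditional probability at most $\sum_je^{-2\sqrt j}\le1/2$. So there are at most two such runs in expectation.

Thus $\rho_m\le m+10$, and $\mathbb EZ=O(\epsilon)$.

On $\mathcal C$ we have $v=\hat\mu_a$, and hence $v-u\le Z+\epsilon-\Delta_a/2$. This gives (b). It also gives $\Delta_a\le2(u-v)_++2Z+2\epsilon$, which proves the second bound in (c). ∎

CLIMB may accept nothing if it starts above the best mean. To guard against this, SCAN runs several copies of it. Copies that start lower are less accurate, so their costs form a geometric series.

*Proof of Lemma 4.1.* It suffices to prove (b) and (c) with $O(\lambda\epsilon)$ on the right, since we can then divide $\epsilon$ by a constant.

Let $\kappa\ge0$ be the least integer with $4^\kappa\epsilon>1$, and put $\theta_k=\ell-8^k\eta$. For $0\le k<\kappa$, copy $k$ runs $\mathrm{CLIMB}(\theta_k,4^k\epsilon)$ with its own pulls and coins, and ends at level $v_k$. Copy $\kappa$ accepts the first arm without pulling it and has $v_\kappa=0$. Its errors are at most $1<4^\kappa\epsilon$.

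Let $\hat k$ be the least index of a copy that accepts an arm. SCAN returns the candidate of copy $\hat k$ and the value $v=(\min_{k\le\hat k}v_k)_+$.

To implement this, abandon a copy as soon as one with a smaller index accepts. A copy that has not yet accepted is still at level $\theta_k$, and its counter is the number of arms seen. So only one copy needs stored state. For the analysis we let all copies run to the end, which makes them independent.

(a) By Claim 4.4(a) and $\eta\ge\epsilon$, the expected $u$-regret is at most
$$\sum_{k\ge0}\Big(\frac{11n(|\ell-u|+8^k\eta)}{16^k\epsilon^2}+\frac{6n}{4^k\epsilon}\Big)=O\Big(\frac{\lambda n\eta}{\epsilon^2}\Big).$$

(b) Let $k^*$ be the least $k\ge0$ with $\theta_k\le u$. Then $8^{k^*}\le16\lambda$. If $\hat k>k^*$, then $v_{k^*}=\theta_{k^*}\le u$, and so $v\le u$. Otherwise $(v-u)_+\le(v_{\hat k}-u)_+$. Summing Claim 4.4(b) over $k\le k^*$ gives $\mathbb E(v-u)_+=O(4^{k^*}\epsilon)=O(\lambda\epsilon)$.

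(c) For $k^*<k<\kappa$ we have $u-\theta_k\ge7\cdot8^{k-1}\eta$. Claim 4.4(c) then gives $\Pr(\hat k>k)\le e^{32-7\cdot2^k}$. The event $\{\hat k\ge k\}$ is independent of copy $k$. By Claim 4.4(c) again, both $\mathbb E(u-v)_+$ and $\mathbb E[u-\mu_a]$ are at most
$$\sum_{k\le\kappa}\Pr(\hat k\ge k)\cdot O(4^k\epsilon)=O(4^{k^*}\epsilon)=O(\lambda\epsilon).\qquad∎$$

*Proof of Lemma 4.2.* If $\delta\ge1$ or the memory is empty, return $v$. Otherwise add a virtual arm with constant reward $v$, whose pulls are simulated and use no trials. Run MOSS on this arm and the stored arms for $N=\lceil(M+1)/\delta^2\rceil$ rounds. Return the average reward $\ell$.

Let $w=\max\{v,\mu_{\rm mem}\}$. The expected $w$-regret of these rounds is $O(\sqrt{MN})=O(M/\delta)$. The reward noise is a martingale with variance at most $N/4$. Hence $\mathbb E|\ell-w|=O(\sqrt{M/N})=O(\delta)$, and so $\mathbb E|\ell-u|=O(\delta)$. Passing from $w$-regret to $u$-regret adds at most $N\,\mathbb E(u-w)_+=O(M/\delta)$. ∎

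*Proof of Lemma 4.3.* Number the pool $1,\dots,L$, by label in Algorithm 1 and by order of arrival in Algorithm 2. Draw a uniformly random cyclic interval of $M-2$ numbers, and keep those arms without pulling them.

Give the other $n$ arms to $\mathrm{SCAN}(\ell,\eta,\epsilon)$, the stored ones first and the rest on arrival. Of these, keep only the candidate. At most $M-1$ slots are then occupied before any arrival.

Each arm is scanned with probability $n/L$, independently of $\ell$ and $u$. An arm that is not scanned survives. Both claims now follow from Lemma 4.1. ∎

### 4.3 Analysis for Adversarial Order

We show by induction that $\mathbb E[\mu^*-\mu_{\rm mem}]\le e_{k+1}$ before iteration $k$ of Algorithm 1. This holds initially, because $e_B\ge1$ by (6).

In iteration $k$, Lemma 4.2 applies with $u=\mu^*$. The call to REDUCE is valid, because (5) and $D\le d$ give $e_{k+1}\ge Ke_k/d$. By Lemma 4.3 with $L=K$ and $n=d+2\le3d$, the expected gap after the iteration is at most $e_k$.

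By (5), the expected regret of the iteration is
$$O\Big(\frac M{e_{k+1}}+\frac{d\,e_{k+1}}{(Ke_k/d)^2}\Big)=O\Big(\frac M{e_{k+1}}+\frac{De_{k+1}}{e_k^2}\Big)=O(2^{-k}R).$$
These terms sum to $O(R)$. The final phase costs at most $Te_0+O(\sqrt{MT})=O(R)$. This proves Theorem 2 for an adversarial order. ∎

### 4.4 Analysis for Fixed Order

**The schedule.** The quantity
$$e_k\Big(n,\frac{nT}{M+n}\Big)=2^k\,\frac RT\cdot\frac{M+n}n\Big(\frac{R^2(M+n)}{Tn^2}\Big)^{2^k-1}$$
decreases in $n$, so $f_k\ge g_k$. Hence $\epsilon_q$ is nonincreasing in $q$ and is at least $R/T$. By (6) we have $f_P,g_{P+1}\ge1$, so $\epsilon_{-1},\epsilon_0\ge1$.

The ratio $n_q\epsilon_{q-2}/\epsilon_q^2$ can be bounded as follows.

- For $q=2(P-k)+1$, it is at most $dg_{k+1}/g_k^2$.
- For $q=2(P-k)$, it is at most $\max\{rf_{k+1}/f_k^2,\ dg_{k+2}/g_{k+1}^2\}$.

In both cases $\epsilon_q\ge g_k$. So (5) gives
$$\sum_{q=1}^{2P+1}\Big(\frac{n_q\epsilon_{q-2}}{\epsilon_q^2}+\frac M{\epsilon_q}\Big)=O(R).\tag{9}$$

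**Steps $q\le2P$.** Fix an optimal arm $i^*$, and let $w=\max\{v_{q-1},v_{q-2},\mu_{\rm mem}\}$ at the start of step $q$. We prove by induction that
$$\mathbb E|w-\mu^*|\le3\epsilon_{q-2}.$$
This shows that the subroutines of step $q$ meet their hypotheses with $u=\mu^*$.

The bound is trivial for $q\le2$. For $q\ge3$, Lemma 4.1(b) gives $\mathbb E(w-\mu^*)_+\le\epsilon_{q-1}+\epsilon_{q-2}$.

The previous two steps discarded $r+s=d$ arms. Together with the $M$ stored arms, these occupy $K$ consecutive positions. Since the order is fixed, they are all the arms. So $i^*$ is either stored or was scanned in one of those two steps, and which alternative holds is not random. By Lemma 4.1(c), $\mathbb E(\mu^*-w)_+\le\epsilon_{q-2}$. This completes the induction.

By (9), these steps have total expected regret $O(R)$. The pool of step $2P$ consists of all arms except those at the last $s$ positions of the stream. If it contains $i^*$, Lemma 4.3 shows that after this step
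$$\mathbb E[\mu^*-\mu_{\rm mem}]\le\frac{r+2}{M+r}\,f_0\le\frac{3R}T.\tag{10}$$
If $s=0$, the pool does contain $i^*$, and there is no further step.

**Step $2P+1$, when $s\ge1$.** Step $2P-1$ scanned the $s$ positions ending at $(P-1)d+s=(B-1)K$. These hold exactly the arms that remain to be read.

Let $u$ be the largest mean in the final pool, and let $w=\max\{v_{2P-1},\mu_{\rm mem}\}$. There are two cases.

- If $i^*$ remains to be read, then $u=\mu^*$, and Lemma 4.1 gives $\mathbb E|w-u|\le2\epsilon_{2P-1}$.
- Otherwise (10) holds. Both $w$ and $u$ lie in $[\mu_{\rm mem},\ \mu^*+(v_{2P-1}-\mu^*)_+]$. So $\mathbb E|w-u|\le\epsilon_{2P-1}+3R/T\le4\epsilon_{2P-1}$.

In both cases Lemmas 4.2 and 4.3 apply with this $u$, and $\mathbb E[\mu^*-u]\le3R/T$. The expected $u$-regret of the step is $O(R)$ by (9). At most $T$ of its pulls are executed, so its true expected regret is larger by at most $3R$.

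The pool has $M-1+s$ arms, of which $s+1\le d$ are scanned. Afterwards, therefore,
$$\mathbb E[u-\mu_{\rm mem}]\le\frac{s+1}{M-1+s}\,g_0\le\frac{d+2}K\,g_0\le\frac{3R}T.$$

**The final phase.** In every case MOSS starts with $\mathbb E[\mu^*-\mu_{\rm mem}]\le6R/T$. Its expected regret is at most $6R+O(\sqrt{MT})=O(R)$. This completes the proof of Theorem 2. ∎

## 5 Discussion and Conclusion

We have determined the minimax expected regret of multi-pass streaming bandits up to absolute constants, for fixed and for adversarial orders. Under an adversarial order the exponent of $T$ is $\alpha_B$ for every $M<K$. Under a fixed order this holds exactly when $M<K/B$, and further memory lowers the exponent in steps.

Three questions remain.

1. The order could change between passes but be chosen in advance. The regret then lies between our two rates. It is settled for $B=1$, and by Remark 3.3 for $M\le K/4$, but not in general.
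2. Our upper bounds hold in expectation. The exact cost of a high-probability guarantee is open.
3. It would be interesting to know whether instance-dependent regret follows a similar staircase under a fixed order.

## A Probabilistic Preliminaries

**Fact A.1.** *Suppose two experiments differ only on certain pulls, each identified from the history before its reward is drawn. These pulls are Bernoulli$(1/2)$ under $\Pr_0$ and Bernoulli$(1/2+\epsilon)$ under $Q$, where $0<\epsilon\le1/4$. If $N$ counts them, then for every event $\mathcal E$,*
$$\Pr\nolimits_0(\mathcal E)\le2Q(\mathcal E)+6\epsilon^2\,\mathbb E_0[N].$$

*Proof.* By the chain rule,
$$\mathrm{KL}(\Pr\nolimits_0\|Q)=-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_0[N]\le\tfrac83\epsilon^2\,\mathbb E_0[N].$$
Squared Hellinger distance is at most KL divergence, so $\big(\sqrt{\Pr_0(\mathcal E)}-\sqrt{Q(\mathcal E)}\big)^2\le\mathrm{KL}(\Pr_0\|Q)$. Now use $(a+b)^2\le2a^2+2b^2$. ∎

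**Fact A.2.** *Let $X_1,X_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$. For any real $\beta$ and any $h>0$,*
$$\Pr\Big(\exists N:\ \sum_{i\le N}(\beta-X_i)\ge h\Big)\le e^{-8(\mu-\beta)h}.$$

*Proof.* The bound is trivial if $\mu\le\beta$. Otherwise Hoeffding's lemma shows that $\exp\big(8(\mu-\beta)\sum_{i\le N}(\beta-X_i)\big)$ is a supermartingale. Apply Ville's inequality. ∎

**Fact A.3 ([AB09]).** *Consider $k\ge2$ stochastic arms with rewards in $[0,1]$ and a known horizon $N\ge k$. The MOSS algorithm has expected regret $O(\sqrt{kN})$ against the best mean. It stores one count and one reward sum per arm.*
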